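# Optimal almost sure rates for doubly adaptive density estimation from sampled processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixing continuous time process is read $n$ times over a duration $T$, and its marginal density is estimated at a point. The accuracy depends on the smoothness $r$ of the density and on a coefficient $\gamma$ of path regularity. We construct an estimator that uses neither. For all $r,\gamma>0$ and every balance between $n$ and $T$, it converges almost surely at a rate that cannot be improved, logarithms included, even if $(r,\gamma)$ is known and the instants are chosen sequentially. Compared with the doubly adaptive theorem of Blanke (2006), $\ln n$ becomes $\ln\ln n$ and the required duration drops by a power of $n$. Adaptation holds uniformly over the classes with $r>d/\max(1,\gamma)$, and we show that uniformity cannot be extended below this threshold.

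*Key words:* continuous time, density estimation, sampling scheme, adaptive estimation, iterated logarithm, lower bounds.

*MSC:* 62G07, 62G20, 62M09.

## 1 Introduction

Consider an $\mathbb R^d$-valued mixing process whose marginal density $f$ is to be estimated at a point $x$, from readings taken with step $\delta$. The experiment has two costs: the number $n$ of readings and the duration $T=n\delta$. The accuracy it gives depends on the smoothness $r$ of $f$, and on a coefficient $\gamma$ such that the density of $(X_0,X_u)$ is $O(u^{-\gamma})$ as $u\to0$. Rough paths have a small $\gamma$. Usually neither coefficient is known.

When the whole path is observed, Castellana and Leadbetter (1986) found that rough paths allow a parametric rate, and Blanke and Bosq (2000) obtained a family of minimax mean-square rates indexed by $\gamma$. Steps that preserve these rates were given by Bosq (1997) and by Blanke and Pumo (2003). Adaptation to $\gamma$ was considered by Blanke (2003, 2004). Adaptation to smoothness was studied by Comte and Merlevède (2005), Bertin and Klutchnikoff (2016), Dexheimer, Strauch and Trottner (2020) and Amorino and Gloter (2021), in models where the order of the variance is known. For sampled diffusions, Amorino and Gloter (2023) obtained upper bounds in terms of both $n$ and $T$.

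The closest result is Theorem 4.1 of Blanke (2006). For unknown $\gamma$ and unknown integer $r$, it gives the almost sure rate $(\ln n/n)^{r/(2r+d)}$. The procedure needs, among other samples, $n$ readings with a fixed step. It therefore lasts a time of order $n$, and its guaranteed rate in terms of the duration is $(\ln T/T)^{r/(2r+d)}$, however rough the paths are.

Under weaker assumptions we obtain, with $\ell\sim\ln\ln T$, the almost sure rate

$$\psi=\max\Big\{\Big(\frac{\ell}{n}\Big)^{\frac r{2r+d}},\ \varphi\Big\},\qquad
\varphi=\begin{cases}(\ell/T)^{1/2}&\text{if }\gamma<1,\\ (\ell\ln T/T)^{1/2}&\text{if }\gamma=1,\\ (\ell/T)^{\frac r{2r+d(1-1/\gamma)}}&\text{if }\gamma>1.\end{cases}\tag{1.1}$$

One estimator achieves it for all real $r,\gamma>0$, with no separate learning period. To our knowledge, no estimator was previously known to attain even the optimal power of $T$ when both coefficients are unknown.

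Section 2 gives the assumptions and shows that (1.1) cannot be improved. Section 3 studies a first adaptive estimator and the limits of uniform adaptation. Section 4 contains the main theorem, and the proofs are in Section 5.

Several of our tools are borrowed. The comparison of bandwidths is a variant of the method of Lepskii (1990), in the confidence interval form of Goldenshluger and Nemirovski (1997). Quantiles of group means come from the median-of-means method (Nemirovsky and Yudin, 1983; see Lovas and Tukora, 2026, for mixing data). Their use as confidence limits that need only a bound on the median bias follows Kuchibhotla, Balakrishnan and Wasserman (2024). The ranking of countably many hypotheses is in the spirit of Cover (1973) and Dembo and Peres (1994). The iterated logarithm is classical for kernel estimators with independent data (Hall, 1981). We prove its necessity by the reduction to a sequence of tests of Duchi and Haque (2024); see also Kirichenko and Grünwald (2020).

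## 2 Almost sure lower bound with known $(r,\gamma)$

### 2.1 Assumptions and Notation

Let $\{X_t,\ t\in\mathbb R\}$ be a measurable process with common marginal density $f$. Let $\alpha(u)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $t$, $A\in\sigma(X_s,s\le t)$ and $B\in\sigma(X_s,s\ge t+u)$. We use the maximum norm on $\mathbb R^d$, and put $h_j=2^{-j}$ and $B_j=\{y:\|y-x\|\le h_j\}$.

**Assumption 2.1.** Let $r,\gamma>0$, $M\ge1$ and $\mathcal V=\{y:\|y-x\|\le1/M\}$.

(i) On $\mathcal V$ we have $f\le M$ and $|f(y)-Q(y-x)|\le M\|y-x\|^r$, for a polynomial $Q$ of degree at most $r$ with coefficients bounded by $M$.

(ii) For $u>0$, the pair $(X_t,X_{t+u})$ has a density $f_u$ that does not depend on $t$.

(iii) $\alpha(u)\le Me^{-u/M}$.

(iv) For $u\ge1$, $|f_u-f\otimes f|\le\pi(u)$ on $\mathcal V^2$, where $\pi$ is nonincreasing and $\pi(1)+\int_1^\infty\pi\le M$.

(v) For $0<u\le1$, $f_u\le Mu^{-\gamma}$ on $\mathcal V^2$.

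These laws form the class $\mathcal P(r,\gamma,M)$, and $\mathcal P(r,\gamma)$ is the union over $M$. A process satisfying Assumptions 2.1 and 2.2 of Blanke (2006) belongs to $\mathcal P(r_0,\gamma_0)$. The class $\mathcal P(r,\gamma)$ does not depend on the unit of time.

**Sampling.** Let $(\delta_k)_{k\ge0}$ be any nonincreasing sequence in $\{1,\frac12,\frac14,\dots\}$, and let $T_k=2^k$. During period $k$, which is the interval $(T_k,2T_k]$, the process is read at the multiples of $\delta_k$. This period supplies $n_k=T_k/\delta_k$ readings, and at most $2n_k$ have been taken by its end.

We put $\ell_k=\ln k\sim\ln\ln T_k$ and define $\psi_k,\varphi_k$ by (1.1) with $(n_k,T_k,\ell_k)$. The index $k$ is often dropped. Estimators are updated at the end of each period, and are set to zero for the finitely many $k$ at which their definition is void.

Lower bounds are proved for more general designs. A *sequential scheme* is a sequence $0\le t_1<t_2<\cdots$ in which each $t_i$ is a measurable function of the previous readings, and $t_i\to\infty$ whatever the readings. We write $N_k$ for the number of readings in $[0,2T_k]$, and $\check f_k$ for an arbitrary measurable function of them.

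### 2.2 Main result

**Theorem 2.1.** *Let $r,\gamma>0$ and $(\delta_k)$ be given. There are $M,c>0$ such that, for every sequential scheme with $N_k\le2n_k$ for all $k$ and every sequence $(\check f_k)$, some $P\in\mathcal P(r,\gamma,M)$ satisfies*

$$P\Big(\limsup_{k\to\infty}\psi_k^{-1}|\check f_k-f(x)|\ge c\Big)\ge\frac12.$$

### 2.3 Examples of processes satisfying Assumption 2.1

Blanke (2006, Section 2.3) discusses ergodic diffusions ($\gamma=d/2$) and real differentiable Gaussian processes ($\gamma=1$). Our lower bounds use the following family.

Fix $\eta\in(0,1)$, times $1=\tau_0\ge\tau_1\ge\cdots>0$, densities $g_0,g_1,\dots$, and a probability vector $(p_j)$ with $p_0\ge\frac12$. The indices $j$, finite or infinite in number, are called *levels*. Let $\Lambda_j$ be a Borel map sending the uniform law on $[0,1)^d$ to $g_j$.

Independently for each $j$, cut the time axis into *cells* $[S,S')$ by a Poisson process of rate $1/\tau_j$. To each left endpoint $S$ attach, independently:

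- a mark, equal to 1 with probability $\lambda_j=p_j/(p_0+\dots+p_j)$ and to 0 otherwise;
- a uniform variable $\Upsilon$ on $[0,1)^d$;
- a $d$-dimensional fractional Brownian motion $W$ of index $\eta/d$.

On this cell put $Y^j_t=\Lambda_j\big((\Upsilon+W_{(t-S)/\tau_j})\bmod1\big)$. Let $Z_t$ be the largest level whose cell at $t$ has mark 1, or 0 if there is no largest one. Finally let $X_t=Y_t^{Z_t}$.

**Lemma 2.1.** *(a) The process is stationary, with marginal density $f=\sum_jp_jg_j$. Suppose that $\eta<\gamma$, that $\|f\|_\infty\le A$, that each interval $(z,2z]$ contains $\tau_j$ for at most $A$ levels, and that*

$$p_j\|g_j\|_\infty^2\le A\tau_j^{-\gamma}\quad\text{for all }j.\tag{2.1}$$

*Then (ii)–(v) hold, with $M$ depending only on $A,\gamma,\eta,d$.*

*(b) Let $P,P'$ be built from vectors $(p_j),(p_j')$, the other ingredients being the same. In a sequential scheme, keep those of the first $n\le\infty$ readings that fall in $[0,t]$, $t\le\infty$. The Kullback–Leibler divergence between their two laws satisfies*

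$$\mathrm{KL}(P,P')\le80\sum_{j\ge1:\ p_j\ne p_j'}\min\Big(n,1+\frac t{\tau_j}\Big)\frac{(p_j-p_j')^2}{p_j'}.\tag{2.2}$$

## 3 Adaptive procedure: uniform bounds

For each integer $s\ge1$ fix a bounded kernel $K_s$, supported in $[-1,1]^d$, with integral 1 and vanishing moments of orders $1,\dots,s$. Put

$$K_{s,j}(y)=h_j^{-d}K_s\Big(\frac{y-x}{h_j}\Big),\qquad\theta_{s,j}=EK_{s,j}(X_0).$$

In period $k$, the bandwidth $h_j$ is used with the order $s(j)=\lceil k/j\rceil$. We write $\theta_j=\theta_{s(j),j}$.

Cut period $k$ into consecutive left-open blocks of length $k^2$ and keep every second one. Let $a=\lceil30\ln k\rceil$, and form $5a$ disjoint groups of $m=\lfloor T/(10ak^2)\rfloor$ kept blocks. Each group contains $\nu=mk^2/\delta\asymp n/\ell$ readings. Let $F_1,\dots,F_{5a}$ be the means of $K_{s(j),j}(X_t)$ over the groups, and define through their order statistics

$$I_j=[F_{(a)},F_{(4a+1)}].$$

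The length of $I_j$ adjusts itself to the unknown variance. However, $I_j$ may miss $\theta_j$, because part of $\theta_j$ may come from long visits to $B_j$ that are too rare to be seen. The next lemma bounds this effect.

Let $U$ be the set of $u\in(0,1]$ that are multiples of some $\delta_k$. Put $b_j(u)=P(X_0\in B_j,X_u\in B_j)$ and $\bar f_j=\sup_{B_j}f$. For $g>0$ let

$$\Gamma(g)=\sup_{j\ge1,\,u\in U}h_j^{-2d}u^gb_j(u),\qquad V_g(h)=\int_0^1\min(h^{-d},u^{-g})\,du,\qquad R_g(h)=\big(T^gh^{d(g-1)}\big)^{-\frac1{g+1}}.$$

By (v), $\Gamma(g)$ is bounded in terms of $M$ and $d$ for all $g\ge\gamma$.

**Lemma 3.1.** *Let $P\in\mathcal P(r,\gamma,M)$, $A\ge1$ and $\Gamma(g)\le A$. There is $C$, depending only on $M,A,g,d$ and the kernels, such that with probability at least $1-Ck^{-2}$ the following hold for all integers $j\in[k/A,Ak]$:*

*(a)* $\displaystyle\sup_{y\in I_j}|y-\theta_j|\le4\|K_{s(j)}\|_2\Big(\frac{\bar f_j}{\nu h_j^d}\Big)^{1/2}+C\Big(\frac{\ell V_g(h_j)}T\Big)^{1/2}$;

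*(b)* $\operatorname{dist}(\theta_j,I_j)\le k^3/(Th_j^d)$;

*(c) if $g>1$, then* $\operatorname{dist}(\theta_j,I_j)\le k^3/(nh_j^d)+k^3R_g(h_j)$.

Write $I\oplus w$ for the interval $I$ extended by $w$ on each side. Starting from 0, project successively on $I_j\oplus k^3/(Th_j^d)$ for $j=1,\dots,k$. Call the result $\tilde f_k$.

**Theorem 3.1.** *For all $r,\gamma,M$ there is $C$ such that, for $k\ge2$,*

$$\sup_{P\in\mathcal P(r,\gamma,M)}P\Big(|\tilde f_k-f(x)|>C\max\big\{\psi_k,(k^3/T_k)^{\frac r{r+d}}\big\}\Big)\le Ck^{-2}.$$

*If $r>d/\max(1,\gamma)$, the maximum equals $\psi_k$ for large $k$.*

The additional term cannot be removed. Define

$$e(r,\gamma)=r(1+1/\gamma)+d(1-1/\gamma),\qquad\gamma\ge1.$$

**Theorem 3.2.** *Let $0<r<d$, $\gamma>0$, $r'>0$, $\gamma'>1$, and $b=r/e(r,\gamma')$. There are $M,c>0$ such that, for large $k$, every sequential scheme and every estimator satisfy*

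$$\sup_{\mathcal P(r,\gamma,M)}P\big(|\check f_k-f(x)|\ge cT_k^{-b}\big)+\sup_{\mathcal P(r',\gamma',M)}P\big(|\check f_k-f(x)|\ge cT_k^{-b}\big)\ge\frac12.$$

**Remarks**

- Here $b<1/2$, and $b\downarrow r/(r+d)$ as $\gamma'\to\infty$. For large $r'$, the rate (1.1) of the second class is $o(T^{-b})$. So an estimator that attains (1.1) uniformly on every class above the threshold cannot improve the exponent $r/(r+d)$ uniformly on the classes with $r<d/\max(1,\gamma)$. There this exponent is strictly worse than that of $\varphi$.
- On the threshold itself, Theorem 3.1 is within a power of $\ln T$ of (1.1).
- Liu and Gao (2019) found an obstruction of a similar kind for independent data with unknown smoothness and unknown contamination.

## 4 Double adaptive procedure: all values of $r$ and $\gamma$

Theorem 3.2 uses processes that change with $k$, so it leaves room for almost sure adaptation. We estimate countably many regularity constants of the fixed process, and give priority to the hypotheses whose constants are small. Countably many hypotheses suffice for all real $(r,\gamma)$ because, for $\gamma>1$, the exponent $r/e(r,\gamma)$ is strictly larger than the exponent of $\varphi$.

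**Step 1.** Put $y_0=0$, and let $y_j$ be the projection of $y_{j-1}$ on $I_j\oplus\omega_j$, where

$$\omega_j=4\|K_{s(j)}\|_2\Big(\frac{1+|\tilde f_k|}{\nu h_j^d}\Big)^{1/2}+\frac{k^3}{nh_j^d}.$$

**Step 2.** Enumerate the rational pairs in $(0,\infty)\times[1,\infty)$ as $(r_i,\gamma_i)_{i\ge1}$. Put $e_i=e(r_i,\gamma_i)$, $s_i=\lceil e_i\rceil$, $j_i=\lceil k/e_i\rceil$, and

$$J_i=[y_{j_i}-\rho_i,\ y_{j_i}+\rho_i],\qquad\rho_i=\begin{cases}k^4T^{-r_i/e_i}&\text{if }\gamma_i>1,\\0&\text{if }\gamma_i=1.\end{cases}$$

**Step 3.** The constant attached to the $i$-th pair is

$$G_i=\sup_{j\ge1}h_j^{-r_i}|\theta_{s_i,j}-\theta_{s_i,j+1}|+\Gamma(\gamma_i)\in[0,\infty].$$

To estimate it, let $\hat\theta_{s,j}$ be the mean of $K_{s,j}(X_t)$ over the readings of period $k$. Let $U_k$ be the set of multiples of $\max(\delta_k,2^{-\lfloor\log_2k\rfloor})$ in $(0,1]$. For $u\in U_k$, let $\hat b_j(u)$ be the mean of $\mathbf 1\{X_t\in B_j,X_{t+u}\in B_j\}$ over the reading instants $t\in(T,3T/2]$. Put

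$$\hat G_i=\max_{1\le j\le\log_2k}h_j^{-r_i}|\hat\theta_{s_i,j}-\hat\theta_{s_i,j+1}|+\max_{1\le j\le\log_2k,\ u\in U_k}h_j^{-2d}u^{\gamma_i}\hat b_j(u).$$

**Step 4.** Order $1,\dots,k$ by decreasing score $i+\hat G_i$, breaking ties by index. Starting from 0, project successively on the intervals $J_i$ in this order. The result is our estimator $\hat f_k$.

**Lemma 4.1.** *Let $P\in\mathcal P(r,\gamma)$. For every $i$, $\hat G_i\to G_i$ in $[0,\infty]$ almost surely as $k\to\infty$. Moreover $G_i<\infty$ if $r_i\le r$ and $\gamma_i\ge\gamma$.*

**Theorem 4.1.** *For every sequence of steps $(\delta_k)$ as in Section 2.1, all $r,\gamma>0$ and every $P\in\mathcal P(r,\gamma)$, there is a finite nonrandom $C$ such that*

$$\limsup_{k\to\infty}\psi_k^{-1}|\hat f_k-f(x)|\le C\qquad\text{a.s.}$$

Together with Theorem 2.1, this shows that the critical steps of Blanke and Pumo (2003) and Blanke (2006) are critical for all estimators.

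**Corollary 4.1.** *Let $\bar h=(\ell_k/n_k)^{1/(2r+d)}$. Let $\delta_k^*$ equal $\bar h^d$, $\bar h^d\ln(1/\bar h)$ or $\bar h^{d/\gamma}$ according as $\gamma<1$, $\gamma=1$ or $\gamma>1$. If $\liminf\delta_k/\delta_k^*>0$, then for every $P\in\mathcal P(r,\gamma)$,*

$$\hat f_k-f(x)=O(\bar h^r)=O\big((\ln\ln n_k/n_k)^{\frac r{2r+d}}\big)\qquad\text{a.s.}$$

*If $\delta_k/\delta_k^*\to0$, no estimator has the almost sure rate $\bar h^r$ throughout $\mathcal P(r,\gamma)$.*

Theorem 4.1 leaves the step to the experimenter. One might hope to select it from the data so as to be optimal in the number of readings and in the duration at once. This is impossible, for a reason related to the nonexistence of adaptive confidence intervals (Low, 1997).

**Proposition 4.1.** *Let $0<\gamma<1$ and $0<r<r'$. For some $\varepsilon>0$, no sequential scheme and estimators satisfy both*

$$\check f_k-f(x)=O\big(T_k^{-\frac12+\varepsilon}\big)\quad\text{a.s., for all }P\in\mathcal P(r,\gamma),\tag{4.1}$$

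$$\check f_k-f(x)=O\big(N_k^{-\frac{r'}{2r'+d}+\varepsilon}\big)\quad\text{a.s., for all }P\in\mathcal P(r',\gamma).\tag{4.2}$$

**Remarks**

- Given $n$ readings with a fixed step, take this step as the unit of time and use the last complete period, which has more than $n/4$ readings. The error is $O((\ln\ln n/n)^{r/(2r+d)})$ along all $n$. So the upper limit bounded in Theorem 4.1 of Blanke (2006) becomes zero, using only part of the same data.
- If $\delta_k\le T_k^{-d/(2r)}$, then $\psi_k=\varphi_k$ for large $k$. For $d=1$, $r=2$ and $\gamma=1/2$, the doubly adaptive rate in duration improves from $(\ln T/T)^{2/5}$ to $(\ln\ln T/T)^{1/2}$.
- Unlike Blanke's constant, ours is not explicit, and it depends on $P$. Optimality refers to the classes $\mathcal P(r,\gamma)$, not to submodels such as diffusions.

## 5 Proofs

### 5.1 Proof of Lemma 2.1

(a) Stationarity is clear. We have $p_j\le\lambda_j\le2p_j$, and $P(Z_t=j)=\lambda_j\prod_{i>j}(1-\lambda_i)=p_j$. This gives the marginal density.

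Let $\Omega_u$ be the event that every level has a Poisson point in $(0,u]$, so that $P(\Omega_u^c)\le\sum_je^{-u/\tau_j}$. If $B\in\sigma(X_t,t\ge u)$, then $B\cap\Omega_u$ depends only on the points in $(0,\infty)$ and the variables attached to them. It is therefore independent of $\sigma(X_t,t\le0)$. Hence $\alpha(u)\le P(\Omega_u^c)$.

Now condition on the Poisson points. On $\Omega_u$, the pair $(X_0,X_u)$ has density $f\otimes f$. In general, let $\mathcal S$ be the set of levels at which $0$ and $u$ share a cell. An $N(0,\sigma^2\mathrm{Id})$ vector reduced modulo 1 has density at most $(1+1/\sigma)^d$. So for $j\in\mathcal S$, the law of $(Y_0^j,Y_u^j)$ is at most $2^d(1+(\tau_j/u)^\eta)\,g_j\otimes g_j$.

The conditional probability of $\{Z_0=i,Z_u=j\}$ is at most $\lambda_i\lambda_j$, except when $i=j\in\mathcal S$, in which case it is at most $\lambda_j$. Thus $(X_0,X_u)$ has a conditional density bounded by

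$$4f\otimes f+2^{d+1}\sum_{j\in\mathcal S}p_j\|g_j\|_\infty^2\big(1+(\tau_j/u)^\eta\big).$$

Put $z_j=u/\tau_j\ge u$, so that $P(j\in\mathcal S)=e^{-z_j}$. By (2.1) and $\tau_j\le1$, both $\alpha(u)$ and $\|f_u-f\otimes f\|_\infty$ are at most

$$Cu^{-\gamma}\sum_j(z_j^\gamma+z_j^{\gamma-\eta})e^{-z_j}\le C'u^{-\gamma}e^{-u/2}.$$

The last step uses $\eta<\gamma$ and the spacing of the $\tau_j$. Conditions (ii)–(v) follow.

(b) Reveal to the observer all the Poisson points and all the variables $\Upsilon$ and $W$. Their law is the same under $P$ and $P'$. At each reading, also reveal the marks of the cells containing the instant. A mark not yet revealed is independent of what has been revealed. The expected number of cells visited at level $j$ is at most $c_j=\min(n,1+t/\tau_j)$. The chain rule, and the chi-square bound on the divergence of Bernoulli laws, give

$$\mathrm{KL}(P,P')\le\sum_{j\ge1}c_j\frac{(\lambda_j-\lambda_j')^2}{\lambda_j'(1-\lambda_j')}.$$

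Put $\chi_j=(p_j-p_j')^2/p_j'$. For $j\ge1$ we have $\lambda_j'(1-\lambda_j')\ge p_j'/2$ and

$$|\lambda_j-\lambda_j'|\le2|p_j-p_j'|+4p_j'\sum_{i>j}|p_i-p_i'|.$$

By the Cauchy–Schwarz inequality, the $j$-th term is at most $c_j(16\chi_j+64p_j'\sum_{i>j}\chi_i)$. Since $c_j$ is nondecreasing, summation gives (2.2). ∎

### 5.2 Proof of Theorem 2.1

**Conventions.** These also apply in Sections 5.5 and 5.8. Fix a smooth $\phi:\mathbb R^d\to[0,1]$, equal to 1 for $\|y\|\le\frac12$ and to 0 for $\|y\|\ge1$. Put $\phi_j(y)=\phi((y-x)/h_j)$. Then $\phi_j\ge\phi_{j+1}$ and $\int\phi_1\le1$.

Fix a small $\eta$ and a bounded density $g_0$ vanishing on $B_0$. We specify a process by giving $w_j=p_jg_j$ and $\tau_j$ for $j\ge1$, with $\sum_{j\ge1}w_j\le\phi_1/2$. Level 0 receives the remaining mass.

If $f$ equals a constant plus $\sum_jz_j\phi_j$ near $x$, with $|z_j|\le Ch_j^r$, then (i) holds with a constant $Q$. Indeed, $\phi_j(y)=\phi_j(x)$ unless $h_j<2\|y-x\|$.

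**Choice of periods.** One of the two terms in (1.1) attains the maximum on a set $\mathcal K$ of periods with $\sum_{k\in\mathcal K}1/k=\infty$. Put $\epsilon_k=c_0\psi_k$, where $c_0\le1$ will be chosen small.

Since $n_{k+1}\ge2n_k$, we have $\limsup\psi_{k+1}/\psi_k<1$. Intersect $\mathcal K$ with a suitable residue class and delete finitely many elements. We may then assume that the series still diverges, that $\sum_{\mathcal K}\epsilon_k\le1$, and that $\epsilon_k$ is divided by at least 3 from one element of $\mathcal K$ to the next.

For $\xi\in\{0,1\}^{\mathcal K}$, let $\xi^{(k)}$ be $\xi$ with coordinate $k$ flipped. We construct laws $P_\xi$, all in one class $\mathcal P(r,\gamma,M)$, such that

$$4f_\xi(x)=1+\sum_{k\in\mathcal K}\xi_k\epsilon_k,\qquad\mathrm{KL}_k(P_\xi,P_{\xi^{(k)}})\le Cc_0^2\ln k.\tag{5.1}$$

Here $\mathrm{KL}_k$ refers to the readings in $[0,2T_k]$, and $C$ does not depend on $c_0$. In each case below, $4f_\xi=\phi_1+\sum_jz_j\phi_j$ on $B_0$.

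*Case 1: $\psi_k=(\ell_k/n_k)^{r/(2r+d)}$ on $\mathcal K$, or $\gamma>1$.* Let $j(k)$ be the smallest $j$ with $h_j^r\le\psi_k$. Put $z_j=\sum_{k:j(k)=j}\xi_k\epsilon_k\le Ch_j^r$, and

$$w_j=\tfrac14(1+z_1+\dots+z_j)(\phi_j-\phi_{j+1}),\qquad\tau_j=h_j^{d/\gamma}.$$

Then $p_j\asymp h_j^d$ and $p_j\|g_j\|_\infty^2\le Ch_j^{-d}$, which is (2.1). By (2.2),

$$\mathrm{KL}_k\le C\epsilon_k^2\sum_{j\ge j(k)}h_j^d\min\big(n_k,T_kh_j^{-d/\gamma}\big).$$

This is at most $Cc_0^2n_k\psi_k^{2+d/r}$. If $\gamma>1$, it is also at most $Cc_0^2T_k\psi_k^{2+d(1-1/\gamma)/r}$. One of these two bounds equals $Cc_0^2\ln k$.

*Case 2: $\gamma<1$ and $\psi_k=\varphi_k$ on $\mathcal K$.* Use only levels 0 and 1, with $z_1=\sum\xi_k\epsilon_k$, $w_1=\frac14(1+z_1)\phi_1$ and $\tau_1=1$. Then $\mathrm{KL}_k\le CT_k\epsilon_k^2=Cc_0^2\ln k$.

*Case 3: $\gamma=1$ and $\psi_k=\varphi_k$ on $\mathcal K$.* We spread each perturbation over $q_k=\lfloor k/(4r+4)\rfloor$ scales. We may assume that $q_k\ge1$ and $\epsilon_k\le2^{-k/4}\le2^{-(r+1)q_k}$ on $\mathcal K$. Put $z_1=0$ and, for $j\ge2$,

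$$v_j=\tfrac12h_j^{1/2},\qquad z_j=\sum_{k:\,q_k\ge j-1}\xi_k\epsilon_k/q_k\le Ch_j^{r+1}.$$

Note that $\sum_{j\ge2}v_j<1$. Define

$$w_1=\tfrac14\Big(\phi_1-\sum_{j\ge2}v_j\phi_j\Big),\quad\tau_1=1;\qquad w_j=\tfrac14(v_j+z_j)\phi_j,\quad\tau_j=h_j^{d-1/2}\quad(j\ge2).$$

For $j\ge2$ we have $p_j\asymp h_j^{d+1/2}$ and $p_j\|g_j\|_\infty^2\le C/\tau_j$, so (2.1) holds. Each of the $q_k$ levels affected by $\xi_k$ contributes at most $CT_k(\epsilon_k/q_k)^2$ to (2.2). Hence $\mathrm{KL}_k\le CT_k\epsilon_k^2/q_k\le C'c_0^2\ln k$.

**Reduction to tests.** Choose $c_0$ so that the divergence in (5.1) is at most $\frac12\ln k$. Draw $\xi$ uniformly, and let $\mathbb P$ be the joint law of $\xi$ and the readings. All indices below lie in $\mathcal K$. Put

$$D_k=\mathbf 1\Big\{4\check f_k-1-\sum_{k'<k}\xi_{k'}\epsilon_{k'}>\tfrac34\epsilon_k\Big\}.$$

Since $\sum_{k'>k}\epsilon_{k'}\le\epsilon_k/2$, the inequality $|\check f_k-f_\xi(x)|<\epsilon_k/16$ implies $D_k=\xi_k$.

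Suppose that the conclusion fails for every $P_\xi$, with $c=c_0/16$. Then there is $k_0$ such that all the events

$$A_k=\{D_{k'}=\xi_{k'}\text{ for }k_0\le k'\le k\}$$

have probability at least $\frac12$. Let $A_k'$ be the event that the first error from $k_0$ on occurs at $k$.

The $D_{k'}$ with $k'\le k$ do not involve $\xi_k$. So flipping $\xi_k$, with the readings unchanged, maps $A_k$ onto $A_k'$. Therefore $\mathbb P(A_k')=\mathbb Q_k(A_k)$, where under $\mathbb Q_k$ the readings are drawn from $P_{\xi^{(k)}}$. The data processing inequality gives

$$\mathbb P(A_k)\ln\frac1{\mathbb Q_k(A_k)}\le\tfrac12\ln k+\ln2.$$

Hence $\mathbb P(A_k')\ge1/(4k)$. This is impossible, because the $A_k'$ are disjoint and $\sum_{\mathcal K}1/k=\infty$. ∎

### 5.3 Proof of Lemma 3.1

By enlarging $C$ we may assume that $k$ is large. Fix $j\in[k/A,Ak]$ and write $h=h_j$, $s=s(j)$. Then $s\le A+1$ and $B_j\subset\mathcal V$. For a kept block $b$, put $Y_b=\nu^{-1}\sum_{t\in b}K_{s,j}(X_t)$. Each $F_l$ is a sum of $m$ such variables, and $|Y_b|\le\|K_s\|_\infty/(mh^d)$.

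**Coupling.** We use Lemma 5.2 of Rio (2000). On an enlarged space, a bounded real variable $Y$ has a copy $Y^*$, independent of a given $\sigma$-field $\mathcal A$, such that $E|Y-Y^*|\le4\|Y\|_\infty\,\alpha(\mathcal A,\sigma(Y))$. This copy is measurable with respect to $\mathcal A$, $Y$ and an independent uniform variable.

Applied recursively, the lemma gives independent copies $Y_b^*$ of the $Y_b$. Their group sums $F_l^*$ are independent, with mean $\theta_j$. By Markov's inequality,

$$P\Big(\max_l|F_l-F_l^*|>1/T\Big)\le CaTh^{-d}e^{-k^2/M}\le k^{-3}.\tag{5.2}$$

**Variance.** Let $c(u)$ be the covariance of $K_{s,j}(X_0)$ and $K_{s,j}(X_u)$. For $u\in U$,

$$|c(u)|\le C\big(h^{-2d}b_j(u)+1\big)\le C\min(h^{-d},u^{-g}).$$

For $u>1$ we have $|c(u)|\le C\pi(u)$. Both bounds are nonincreasing and $V_g\ge1$, so $\sum_{i\ge1}|c(i\delta)|\le CV_g(h)/\delta$. Since $\nu\delta\asymp T/\ell$,

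$$\operatorname{Var}F_l^*\le\sigma^2:=\frac{\|K_s\|_2^2\bar f_j}{\nu h^d}+\frac{C\ell V_g(h)}T.$$

Each event $\{|F_l^*-\theta_j|>4\sigma\}$ has probability at most $1/16$. By Hoeffding's inequality, fewer than $a$ of them occur, except with probability $e^{-a/10}\le k^{-3}$. With (5.2), this gives (a) for this $j$.

**Median bias.** For $\beta>0$, let $\mu$ be an upper bound, valid in every group, for $\sum_bE|Y_b|\mathbf 1\{|Y_b|>\beta\}$. We claim that

$$P\big(F_l^*\le\theta_j+20(\beta+\mu)\big)\ge0.3,\qquad P\big(F_l^*\ge\theta_j-20(\beta+\mu)\big)\ge0.3.\tag{5.3}$$

Write $F_l^*=S'+S''$, where $S'=\sum_bY_b^*\mathbf 1\{|Y_b^*|\le\beta\}$, and let $v^2=\operatorname{Var}S'$. The Berry–Esseen inequality for independent summands holds with constant 1 (van Beek, 1972). So if $v\ge20\beta$, then $P(S'\le ES')\ge\frac12-2\beta/v\ge0.4$. If $v<20\beta$, Cantelli's inequality gives $P(S'\le ES'+20\beta)\ge\frac12$.

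Also $E|S''-ES''|\le2\mu$, so $P(S''-ES''>20\mu)\le0.1$. This proves the first half of (5.3). The second is symmetric.

By Hoeffding's inequality, each of the two events in (5.3) occurs in at least $a$ groups, except with total probability $2k^{-3}$. With (5.2), we get with probability at least $1-3k^{-3}$

$$\operatorname{dist}(\theta_j,I_j)\le20(\beta+\mu)+1/T.\tag{5.4}$$

The choice $\beta=\|K_s\|_\infty/(mh^d)\le Ck^2\ell/(Th^d)$, $\mu=0$ gives (b).

**Long visits.** Let $g>1$ and $\tau_*=(Th^{2d})^{1/(g+1)}$. Then

$$R_g(h)=\frac{\tau_*}{Th^d}=h^d\tau_*^{-g}.$$

If $\tau_*>1$, (c) follows from (b). Otherwise put $\tau=\max(\delta,\tau_*)\le1$.

Let $L$ be the number of readings of a given block that fall in $B_j$. Let $L_2$ be the number of ordered pairs of these readings whose instants are more than $\tau$ apart. At most $3\tau/\delta$ reading instants lie within $\tau$ of a given one. Hence

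$$L>6\tau/\delta\quad\Longrightarrow\quad L_2\ge L^2/2\ge3\tau L/\delta.$$

By $\Gamma(g)\le A$, (i) and (iv),

$$EL_2\le\frac{2k^2}\delta\sum_{\tau<i\delta\le k^2}b_j(i\delta)\le\frac{Ck^2h^{2d}}{\delta^2}\big(\tau^{1-g}+k^2\big).$$

It follows that $EL\mathbf 1\{L>6\tau/\delta\}\le Ck^4h^{2d}\tau^{-g}/\delta$. Now $|Y_b|\le\|K_s\|_\infty L/(\nu h^d)$ and $\nu\delta=mk^2$. So (5.4) applies with

$$\beta=\frac{6\|K_s\|_\infty\tau}{\nu\delta h^d}\le C\ell\Big(\frac1{nh^d}+R_g(h)\Big),\qquad\mu=Ck^2h^d\tau^{-g}\le Ck^2R_g(h).$$

Since $R_g(h)\ge1/T$, this gives (c). A union bound over the at most $Ak$ values of $j$ ends the proof. ∎

### 5.4 Proof of Theorem 3.1

We record three facts that are used again in Section 5.7.

First, let $\Pi_I$ be the projection on a closed interval $I$. The point $\Pi_Iy$ lies between $y$ and any point of $I$. Hence

$$|\Pi_Iy-f(x)|\le\max\{|y-f(x)|,\ \operatorname{dist}(f(x),I)\}.\tag{5.5}$$

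Second, suppose $B_j\subset\mathcal V$. Condition (i), the vanishing moments and $h_j^{s(j)}\le1/T$ give

$$|\theta_{s,j}-f(x)|\le C_s(h_j^r+h_j^s),\qquad|\theta_j-f(x)|\le C_A(h_j^r+1/T)\quad\text{if }j\ge k/A.\tag{5.6}$$

Third, $V_\gamma(h)$ is at most a constant times $1$, $1+\ln(1/h)$ or $h^{-d(1-1/\gamma)}$, according as $\gamma<1$, $\gamma=1$ or $\gamma>1$. Also $T^{-1/2}\le\psi\le T^{-c}$ for some $c>0$ and all large $k$. So (1.1) gives

$$\frac\ell{nh^d}+\frac{\ell V_\gamma(h)}T\le C\psi^2\qquad\text{for }\tfrac12\psi^{1/r}\le h\le1.\tag{5.7}$$

Let $\epsilon$ be the maximum in the theorem, and $j$ the smallest integer with $h_j^r\le\epsilon$. Then $k/A\le j\le k$ for a fixed $A$ and large $k$. We work on the event of Lemma 3.1 with $g=\gamma$.

By (a), (5.6), (5.7) and $k^3/(Th_j^d)\le C\epsilon$, every point of the $j$-th extended interval is within $C\epsilon$ of $f(x)$. By (b), each later extended interval contains its own $\theta_{j'}$, which is within $C\epsilon$ of $f(x)$. The bound follows from (5.5).

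Finally, $r/(r+d)$ exceeds the exponent of $1/T$ in $\varphi$ exactly when $r>d/\max(1,\gamma)$. ∎

### 5.5 Proof of Theorem 3.2

Take $\eta<\min(\gamma,1)$, an integer $j\ge2$, and $h=h_j$. Define $P'$ by

$$w_1=\tfrac14(\phi_1-h^r\phi_j),\quad\tau_1=1,\qquad w_2=\tfrac14h^r\phi_j,\quad\tau_2=h^{(d-r)/\gamma'}.$$

Define $P$ in the same way, but with $p_2=0$.

Under $P'$ the density is constant on $B_2$, and $p_2'\|g_2\|_\infty^2\le Ch^{r-d}=C\tau_2^{-\gamma'}$. By Lemma 2.1(a), $P'\in\mathcal P(r',\gamma',M)$ and $P\in\mathcal P(r,\gamma,M)$, with $M$ independent of $j$. The two values of $f(x)$ differ by $h^r/4$. By (2.2) with $n=\infty$,

$$\mathrm{KL}_k(P,P')\le CTh^{r+d}/\tau_2=CTh^{e(r,\gamma')}.$$

Choose the smallest $j$ for which the right side is at most $\frac12$. Then $h^r\asymp T^{-b}$. By Pinsker's inequality the total variation distance is at most $\frac12$, and the two-point argument concludes. ∎

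### 5.6 Proof of Lemma 4.1

The statistic $\hat G_i$ involves $O(k^2)$ empirical means. Each averages at least $n/2$ variables that are bounded by $Ck^d$ and measurable with respect to time windows of length at most 1. By (iii) and the covariance inequality for bounded mixing variables, each mean has variance at most $Ck^{2d}/T$.

By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely all these means are eventually within $T^{-1/4}$ of their expectations. The weights in $\hat G_i$ are bounded by a power of $k$. So replacing the means by their expectations changes $\hat G_i$ by $o(1)$. The resulting quantity increases to $G_i$, because $U_k\uparrow U$.

The second statement follows from (5.6), from $s_i\ge e_i\ge r_i$, and from (v). ∎

### 5.7 Proof of Theorem 4.1 and Corollary 4.1

The statements below hold almost surely for all large $k$, with nonrandom constants that may depend on $P$ and $i$. We first prove that

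$$G_i<\infty\quad\Longrightarrow\quad|y_{j_i}-f(x)|\le C\psi+\rho_i.\tag{5.8}$$

Fix $i$ with $G_i<\infty$. Let $j^*$ be the smallest integer with $h_{j^*}^r\le\psi$. Put $j^\circ=\min(j^*,j_i)$ and $\zeta=T^{-r_i/e_i}$. The range $j^\circ\le j\le j_i$ lies in $[k/A,Ak]$ for a fixed $A$.

By the Borel–Cantelli lemma, the conclusions of Lemma 3.1 hold on this range, both for $g=\gamma$ and for $g=\gamma_i$. By Theorem 3.1, $\tilde f_k\to f(x)$ almost surely. So on this range $\bar f_j\le1+|\tilde f_k|\le2+f(x)$.

• **Study of the bias.** We claim that $|\theta_j-f(x)|\le C(\psi+\zeta)$ for $j^\circ\le j\le j_i$. If $j^*\le j_i$, this follows from (5.6).

Otherwise the range reduces to $j_i$. Since $k/j_i\le e_i$ and $k/j_i\to e_i$, we have $s(j_i)=s_i$. Since $\theta_{s_i,j}\to f(x)$ as $j\to\infty$,

$$|\theta_{j_i}-f(x)|\le G_i\sum_{j\ge j_i}h_j^{r_i}\le C\zeta.$$

• **Study of the first interval.** We have $h_{j^\circ}\ge\frac12\psi^{1/r}$. Apply Lemma 3.1(a) with $g=\gamma$, together with (5.7) and $k^3\psi\to0$. It follows that every point of $I_{j^\circ}\oplus\omega_{j^\circ}$ is within $C\psi$ of $\theta_{j^\circ}$. Hence $|y_{j^\circ}-f(x)|\le C(\psi+\zeta)$.

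• **Study of the later intervals.** Let $j^\circ<j\le j_i$, so that $h_j\ge\frac12T^{-1/e_i}$.

Suppose first that $\gamma_i>1$. The definition of $e_i$ gives $R_{\gamma_i}(T^{-1/e_i})=\zeta$. The first term in Lemma 3.1(c) is at most $\omega_j$, so

$$\operatorname{dist}(\theta_j,I_j\oplus\omega_j)\le Ck^3\zeta.$$

By (5.5), $|y_{j_i}-f(x)|\le C\psi+Ck^3\zeta\le C\psi+\rho_i$.

Suppose now that $\gamma_i=1$. Then $\zeta=T^{-1/2}\le\psi$. Apply Lemma 3.1(a) with $g=\min(\gamma,1)$. Its first term is at most $\omega_j$, so

$$\operatorname{dist}(\theta_j,I_j\oplus\omega_j)\le C\big(\ell V_g(h_j)/T\big)^{1/2}.$$

If $\gamma<1$, then $V_g$ is bounded. If $\gamma\ge1$, then $V_g(h_j)\le C\ln T$. In both cases the right side is at most $C\psi$, and (5.5) gives $|y_{j_i}-f(x)|\le C\psi$. This proves (5.8).

• **A good index.** There is $i^*$ with $G_{i^*}<\infty$ and $\rho_{i^*}\le\psi$ for large $k$. If $\gamma\le1$, take $\gamma_{i^*}=1$ and any rational $r_{i^*}\le r$. If $\gamma>1$, then

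$$e(r,\gamma)<2r+d(1-1/\gamma).$$

So for rationals $r_{i^*}\le r$ and $\gamma_{i^*}\ge\gamma$ close enough to $r$ and $\gamma$, the ratio $r_{i^*}/e_{i^*}$ exceeds the exponent in $\varphi$. In both cases $G_{i^*}<\infty$ by Lemma 4.1.

• **Conclusion.** Consider the finite nonrandom set

$$\mathcal I=\{i\le i^*+G_{i^*}+1:\ G_i<\infty\}.$$

By Lemma 4.1, the score of $i^*$ is eventually below $i^*+G_{i^*}+1$. Every index larger than this number has a larger score. The other indices outside $\mathcal I$ are finitely many, and their scores tend to infinity. So eventually every index that follows $i^*$ in Step 4 belongs to $\mathcal I$.

By (5.8), the error just after the projection on $J_{i^*}$ is at most $C\psi+2\rho_{i^*}\le C'\psi$. By (5.8) again, $\operatorname{dist}(f(x),J_i)\le C\psi$ for all $i\in\mathcal I$. Inequality (5.5) now gives $|\hat f_k-f(x)|\le C\psi$, which is Theorem 4.1.

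For the corollary, note that $\ell/T=\bar h^{2r+d}/\delta$. If $\gamma\ne1$, then $\varphi/\bar h^r$ is a positive power of $\delta^*/\delta$. If $\gamma=1$, then

$$\frac{\varphi^2}{\bar h^{2r}}=\frac{\delta^*}\delta\cdot\frac{\ln T}{\ln(1/\bar h)}.$$

The last ratio is bounded above. It is at least $r$ unless $T<\bar h^{-r}$, and in that case $\varphi^2/\bar h^{2r}\ge\bar h^{-r}$.

Thus $\psi=O(\bar h^r)$ under the first hypothesis, and $\psi/\bar h^r\to\infty$ under the second. Theorems 4.1 and 2.1 conclude. ∎

### 5.8 Proof of Proposition 4.1

Choose $\varepsilon\in(0,\frac16)$ so small that $\kappa=(\frac12-3\varepsilon)(2+d/r)$ satisfies

$$\kappa\Big(\frac{r'}{2r'+d}-\varepsilon\Big)>\frac12+\varepsilon.$$

Suppose that (4.1) and (4.2) hold. Let $\mathcal Z$ be the compact space $\prod_{j\ge1}[0,ch_j^r]$, where $c\sum_jh_j^r=1$. For $z\in\mathcal Z$, define $P_z$ by $\tau_j=h_j^{d/\gamma}$ and

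$$w_1=\tfrac18(1+z_1)\phi_1,\qquad w_j=\tfrac18(1+z_2+\dots+z_j)(\phi_j-\phi_{j+1})\quad(j\ge2).$$

Then $8f_z=\phi_1+\phi_2+\sum_jz_j\phi_j$ on $B_0$. So $P_z\in\mathcal P(r,\gamma)$, and $P_z\in\mathcal P(r',\gamma)$ if $z$ has finite support.

By (2.2), the law of the first $n$ readings is continuous in $z$ for total variation. Since $N_k<\infty$, so is the law of $\check f_k$. The map $z\mapsto f_z(x)$ is continuous too. With $\Delta_k=T_k^{-1/2+2\varepsilon}$, the sets

$$\{z:\ P_z(|\check f_k-f_z(x)|>\Delta_k)\le0.01\text{ for all }k\ge k_0\},\qquad k_0\ge1,$$

are therefore closed. By (4.1) they cover $\mathcal Z$. By Baire's theorem, one of them contains a nonempty open set $\mathcal O$.

Let $z\in\mathcal O$ have finite support. For large $k$, let $j$ be the largest integer with $ch_j^r>16\Delta_k$, and let $z'$ be $z$ with its $j$-th coordinate set to $ch_j^r$. Then $z'\in\mathcal O$ and $f_{z'}(x)-f_z(x)>2\Delta_k$. By (2.2), the divergence between the two laws of the first $\lfloor T_k^\kappa\rfloor$ readings is $O(T_k^\kappa h_j^{2r+d})=o(1)$.

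These readings determine the event

$$\{N_k\le T_k^\kappa,\ |\check f_k-f_z(x)|\le\Delta_k\},$$

whose $P_{z'}$-probability is at most $0.01$. Hence $P_z(N_k\le T_k^\kappa)\le0.03$ for large $k$. By (4.2) and the choice of $\varepsilon$, for all large $k$,

$$P_z\big(|\check f_k-f_z(x)|\le T_k^{-1/2-\varepsilon}\big)\ge0.9.\tag{5.9}$$

Now let $z_1$ vary in an interval, with the other coordinates fixed and $z$ staying in $\mathcal O$. The measure of the set of $z_1$ satisfying (5.9) tends to the length of the interval. For large $k$, this set therefore contains two points at distance $17T_k^{-1/2-\varepsilon}$.

The two corresponding events in (5.9) are disjoint. Yet by (2.2), the divergence between the two laws of the readings in $[0,2T_k]$ is $O(T_k^{-2\varepsilon})$. This is a contradiction. ∎
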